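\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}

\title{The Replenishment Storage Problem: Nearly Level Schedules\\ Are Easy to Find but LWE-Hard to Detect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Replenishment Storage problem (RSP), items with given reorder sizes and integer cycle lengths are offset in time so as to minimize the peak total inventory. The known approximation schemes restrict the cycle lengths. We allow arbitrary cycle lengths, written in binary. For every $\eps>0$ there are a $\delta>0$ and a randomized polynomial time algorithm that returns a $(1+\eps)$-approximate schedule, with probability at least $1-\eps$, whenever the optimal peak is within a factor $1+\delta$ of the average inventory. As a consequence, all instances admit an expected approximation ratio below $3/2$ by a very small absolute constant. In contrast, if Learning With Errors (LWE) with polynomial moduli is hard, then no polynomial time algorithm estimates the optimal peak within any fixed factor below the trivial factor $2$.
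\end{abstract}

\section{Introduction}

Items that share a warehouse need less space if their deliveries do not coincide. The Replenishment Storage problem (RSP), also called inventory staggering, asks for the delivery times that need the least space.

An instance has $n$ items. Item $i$ is delivered every $k_i$ time units in a lot of size $s_i$, which is consumed at a constant rate until the next delivery. The numbers $k_i$ and $s_i$ are positive integers written in binary, and the \emph{joint cycle length} is $k=\mathrm{lcm}(k_1,\dots,k_n)$. A \emph{schedule} $\tau$ gives each item an offset $\tau_i\in\Z_{k_i}$. With $\{x\}$ denoting the fractional part, the inventory at time $t$ is
\[
V_t(\tau)=\sum_{i=1}^n s_i\Bigl(1-\Bigl\{\frac{t-\tau_i}{k_i}\Bigr\}\Bigr).
\]
The \emph{peak} is $V(\tau)=\max_tV_t(\tau)$, and $V^*=\min_\tau V(\tau)$.

Let $S=\sum_is_i$ and $D=\sum_is_i/k_i$. Under every schedule the inventory at integer times has average $A=(S+D)/2$. Therefore
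\[
S/2\le A\le V^*\le V(\tau)\le S .
\]
So every schedule is a $2$-approximation, and $S$ estimates $V^*$ within a factor $2$. The best that staggering can achieve is a \emph{nearly level} schedule, one whose peak is close to $A$. We show that such a schedule can be found efficiently whenever one exists. Under a standard lattice assumption, we also show that one cannot efficiently tell whether one exists.

\subsection{Related Literature}

Hall \cite{Hall} proved that the RSP is NP-hard already when all cycle lengths equal $2$. Murthy, Benton and Rubin \cite{MBR} solved the case of two items. Hochbaum and Rao \cite{HR19} proved strong NP-hardness for non-constant $k$ and gave approximation schemes for equal cycle lengths. In \cite{HR20} they gave a fully polynomial time approximation scheme (FPTAS) for constant $k$, and asked whether a polynomial time approximation scheme (PTAS) exists when $k$ is not constant.

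The closest work is that of Alon and Segev \cite{AS}. They obtained approximation schemes for inventory staggering with a polynomially bounded joint cycle, with a constant number of distinct cycle lengths, with nested cycle lengths, and with pairwise coprime ones. They also identified an obstacle in the general case. On some instances staggering nearly halves the peak, although it is almost useless on every subset of roughly $\sqrt n$ items. Thus one cannot just optimize small groups and add their peaks. We know of no published constant ratio below $2$ for arbitrary cycle lengths.

Several of our tools come from other areas. The randomly shifted partition follows Hochbaum and Maass \cite{HM} and Baker \cite{Baker}. Lemma \ref{lem:half} is the halving argument used for covering radii by Guruswami, Micciancio and Regev \cite{GMR}. Lemma \ref{lem:drury} adapts the convolution argument of Drury \cite{Drury} and Rider \cite{Rider} for Sidon sets. We use a theorem of de la Bret\`eche and Tenenbaum \cite{BT04,BT15} on Fourier series summed over integers without large prime factors. The hardness proof draws on the knapsack form of LWE \cite{MM} and on the idea of lossy modes \cite{GKPV}. Feige and Jozeph \cite{FJ} studied, in general, how finding an approximate solution differs from estimating the optimal value.

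\subsection{Contributions}

The main result is Theorem \ref{thm:main}. For every fixed $\eps>0$, a randomized polynomial time algorithm returns, on every instance, a schedule with
\[
\E\,V(\tau)-A\ \le\ \eps A+C_\eps\,(V^*-A),
\]
where $C_\eps$ depends only on $\eps$. The algorithm forms groups of items whose cycle lengths are in ratios of bounded integers. It optimizes each group alone, and then shifts each group by an independent random time. The theorem is therefore also structural: if any schedule is nearly level, then coordination inside such groups and chance between them suffice to produce one.

A consequence is an expected approximation ratio of $3/2-\delta_0$ on all instances, for an absolute constant $\delta_0>0$ (Theorem \ref{thm:ratio}). Independent random offsets have worst-case ratio exactly $3/2$, even on nearly level instances. The constant $C_\eps$ is very large and $\delta_0$ is very small, and we compute neither.

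The second result concerns the storage capacity itself. An algorithm \emph{estimates $V^*$ within a factor $\alpha$} if, with probability at least $2/3$, it outputs a number in $[V^*,\alpha V^*]$. Under the LWE assumption, no fixed $\alpha<2$ is attainable in polynomial time (Theorem \ref{thm:hard}). The hard instances have exponentially long cycles. Under that assumption, the question of \cite{HR20} thus has a negative answer for any scheme that must also report the capacity. We also show that the gap problem behind this result is not NP-hard under many-one reductions, once the gap is close enough to $2$, unless the polynomial hierarchy collapses. Table \ref{tab} gives a summary.

\begin{table}[h]
\centering\small
\caption{Approximability of the RSP with different cycle lengths.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Instances & finding a schedule & estimating $V^*$\\ \hline
constant joint cycle & FPTAS \cite{HR20} & FPTAS \cite{HR20}\\
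polynomial joint cycle & PTAS \cite{AS} & PTAS \cite{AS}\\
any cycles, $V^*\le(1+\delta(\eps))A$ & $1+\eps$, randomized (here) & trivial\\
all instances & $3/2-\delta_0$ in expectation (here) & $2$ is optimal under LWE (here)\\ \hline
\end{tabular}
\end{table}

\subsection{Paper Overview}

Section \ref{sec:pre} expresses inventory through the sawtooth function and collects facts on random offsets and smoothing. Section \ref{sec:alg} presents and analyzes the algorithm. Section \ref{sec:hard} proves the hardness of estimation, and Section \ref{sec:end} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}

Write $\T=\R/\Z$, $e(x)=\exp(2\pi \mathrm{i}x)$ and $\psi(x)=\frac12-\{x\}$. Randomized algorithms may draw uniform integers from a given range.

The inventory decreases between integer times, so the peak is the same over real and over integer $t$. For all real $t$,
\begin{equation}\label{eq:step}
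\sum_{i=1}^ns_i\,\psi\Bigl(\frac{t-\tau_i}{k_i}\Bigr)-D\,\psi(t)=V_{\lfloor t\rfloor}(\tau)-A .
\end{equation}
Indeed, the two sides agree at integers and are constant on each interval $[j,j+1)$, $j\in\Z$. For a set $G$ of items let $s(G)=\sum_{i\in G}s_i$, and define its \emph{excess} by
\[
X_G(\tau)=\max_{t\in\Z+1/2}\ \sum_{i\in G}s_i\,\psi\Bigl(\frac{t-\tau_i}{k_i}\Bigr),\qquad X_G^*=\min_\tau X_G(\tau).
\]
By \eqref{eq:step}, $X_G(\tau)$ is the peak of $G$ minus its average inventory. For the set of all items we write $X(\tau)=V(\tau)-A$ and $X^*=V^*-A$.

Since $\{x+u\}\le\{x\}+\{u\}$, we have
\begin{equation}\label{eq:delay}
\psi(x)\le\psi(x+u)+\{u\}.
\end{equation}
In particular, delaying item $i$ by $u\ge0$ time units raises its inventory at any time by at most $s_iu/k_i$.

\subsection{Random offsets}

\begin{lemma}\label{lem:hoeff}
Let $\theta$ be uniform on $\T^r$ and let $\mathcal Y\subset\T^r$ be finite. Then
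\[
\E\max_{z\in\mathcal Y}\sum_{j=1}^r\psi(z_j-\theta_j)\le\sqrt{(r/2)\ln|\mathcal Y|}.
\]
\end{lemma}

\begin{proof}
For fixed $z$ the terms are independent, have mean zero and lie in $[-\frac12,\frac12]$. By Hoeffding's lemma and Jensen's inequality, the expected maximum is at most $\beta^{-1}\ln|\mathcal Y|+\beta r/8$ for every $\beta>0$. Now optimize over $\beta$.
\end{proof}

\begin{lemma}\label{lem:half}
A uniformly random schedule $\sigma$ satisfies $\E\,V(\sigma)\le(S+V^*)/2$.
\end{lemma}

\begin{proof}
The saving $W(\tau)=S-V(\tau)=\min_{t\in\Z}\sum_is_i\{(t-\tau_i)/k_i\}$ is subadditive in $\tau$, as is seen by adding the minimizing times. For an optimal $\tau^*$ this gives $W(\tau^*)\le W(\sigma)+W(\tau^*-\sigma)$. Both $\sigma$ and $\tau^*-\sigma$ are uniform.
\end{proof}

Random offsets therefore have expected ratio at most $3/2$. To see that this is tight, take $s_j=1$ and $k_j=2^j$ for $j=1,\dots,n$. We have $\psi(x-\frac12)=\psi(2x)-\psi(x)$, so the offsets $\tau_j=2^{j-1}$ give a telescoping sum and $V^*\le n/2+1$. Against a random $\sigma$, choose the binary digits of $t$, lowest first, so that $(t-\sigma_j)\bmod2^j$ is less than $2^{j-1}$. This residue is then uniform on $\{0,\dots,2^{j-1}-1\}$, and so $\E\,V(\sigma)\ge3n/4$.

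\subsection{Two smoothings of the sawtooth}

For an integer $N\ge4$ put $c=N^{-1/2}$. Let $Z$ be a random variable on $[-\frac12,\frac12]$ with the Fej\'er density $F_N(z)=\sum_{|m|<N}(1-|m|/N)e(mz)$. The symbols $c$ and $Z$ always refer to the current $N$. Define
\[
\psi_N(x)=\E\,\psi(x+Z)=\sum_{m\ge1}\frac{\E\sin(2\pi m(x+Z))}{\pi m}=\sum_{m=1}^{N-1}\Bigl(1-\frac mN\Bigr)\frac{\sin(2\pi mx)}{\pi m}.
\]

\begin{lemma}\label{lem:fejer}
We have $\E\{c+Z\}\le2c$, and $\psi_N(x-c)-2c\le\psi(x)\le\psi_N(x+c)+2c$ for all $x$.
\end{lemma}

\begin{proof}
Since $F_N(z)\le1/(4Nz^2)$, we have $\E\{c+Z\}=c+\Pr[Z<-c]\le c+1/(4Nc)\le2c$. Apply \eqref{eq:delay} with $u=c+Z$, at the points $x-u$ and $x$. Then take expectations, using the symmetry of $Z$.
\end{proof}

Given $y\ge2$, call a positive integer \emph{smooth} if all its prime factors are at most $y$, and \emph{rough} if they all exceed $y$. The integer $1$ is both. Every positive integer is uniquely the product of a rough and a smooth integer. For a bounded measurable $f:\T\to\R$ let
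\[
f^{[y]}(x)=\hat f(0)+\sum_{m\ \mathrm{smooth}}\bigl(\hat f(m)e(mx)+\hat f(-m)e(-mx)\bigr).
\]
In particular $\psi^{[y]}(x)=\sum_{m\ \mathrm{smooth}}\sin(2\pi mx)/(\pi m)$. This series converges absolutely, so $\psi^{[y]}$ is continuous. It vanishes on $\Z+\frac12$. The next theorem says that this summation method has no Gibbs phenomenon.

\begin{theorem}[\cite{BT15}, extending \cite{BT04}]\label{thm:BT}
Let $f:\T\to\R$ have bounded variation and satisfy $f(x)=\frac12(f(x+)+f(x-))$ for all $x$. Then $\sup_x|f^{[y]}(x)|\to\sup_x|f(x)|$ as $y\to\infty$.
\end{theorem}

\begin{lemma}\label{lem:smooth}
Let $\eta\in(0,1)$ and let $y$ be large enough in terms of $\eta$. Then $|\psi^{[y]}|\le1$. Moreover, for every instance, set of items $G$ and schedule $\tau$, there is $t\in\Z+\frac12$ with
\[
\sum_{i\in G}s_i\,\psi^{[y]}\Bigl(\frac{t-\tau_i}{k_i}\Bigr)\ge X_G^*-\eta\,s(G).
\]
\end{lemma}

\begin{proof}
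The first claim is Theorem \ref{thm:BT} for $\psi$, normalized at its jump. For the second, choose $N$ with $9c\le\eta$. By Lemma \ref{lem:fejer}, the function $f(x)=\psi(x)-\psi_N(x-c)-1$ takes values in $[-1-2c,0]$, and this remains true after normalization. For $y\ge N$ we have $f^{[y]}(x)=\psi^{[y]}(x)-\psi_N(x-c)-1$. So for large $y$, Theorem \ref{thm:BT} and Lemma \ref{lem:fejer} give
\[
\psi^{[y]}(x)\ge\psi_N(x-c)-3c\ge\psi(x-2c)-5c\qquad\text{for all }x.
\]

Put $\tau_i'=\tau_i$ if $2ck_i<\frac12$, and $\tau_i'=\tau_i+\lceil2ck_i\rceil$ otherwise. Let $t\in\Z+\frac12$ and $x=(t-\tau_i)/k_i$. In the first case $\{x\}\ge1/(2k_i)>2c$, so $\psi(x)\le\psi(x-2c)$. In the second case the rounding is a delay of less than $1\le4ck_i$ time units. In both cases,
\[
\psi\Bigl(\frac{t-\tau'_i}{k_i}\Bigr)\le\psi(x-2c)+4c\le\psi^{[y]}(x)+9c .
\]
Take $t$ attaining $X_G(\tau')$, which is at least $X_G^*$.
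\end{proof}

\section{An approximation scheme for nearly level instances}\label{sec:alg}

Fix $\eta\in(0,\frac12]$. Fix $y$, depending only on $\eta$, large enough for Lemmas \ref{lem:smooth}, \ref{lem:leak} and \ref{lem:sparse}. The letter $p$ denotes a prime and $v_p$ the $p$-adic valuation. Put
\[
L=\lceil\ln^2y\rceil,\qquad Q=\prod_{p\le y}p^{L-1}.
\]
By Chebyshev's bound, $\ln Q=O(y\ln^2y)$.

The analysis separates two kinds of groups. After the random shifts, a group may be no higher than about its average at the time of the overall peak, and then it is harmless. Otherwise we call it exposed. The existence of exposed groups shows that the choice of a time can push all of them upward at once, and we use this freedom against an optimal schedule. If that schedule is nearly level, its Fourier coefficients must nearly vanish at the frequencies belonging to exposed groups. We then show that this cancellation cannot come from other groups. So the exposed groups can be leveled one at a time.

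\subsection{The grouping algorithm}

Draw $b_p$ uniformly from $\{0,\dots,L-1\}$, independently for $p\le y$. Positive rationals $\gamma,\gamma'$ lie in the same \emph{cell} if
\[
v_p(\gamma)=v_p(\gamma')\ \text{ for all }p>y,\qquad
\Bigl\lfloor\frac{v_p(\gamma)+b_p}L\Bigr\rfloor=\Bigl\lfloor\frac{v_p(\gamma')+b_p}L\Bigr\rfloor\ \text{ for all }p\le y .
\]
Write $[\gamma]$ for the cell of $\gamma$. Every cell has the form $\{a\gamma_0:a\mid Q\}$. For rough $\rho$ we have $[\rho\gamma]=\rho[\gamma]$, and different $\rho$ give different cells. A \emph{group} is a nonempty set consisting of all items whose frequencies $1/k_i$ lie in one cell. The groups are found by trial division by the primes up to $y$.

The weight of the smooth harmonics of $\gamma$ that leave its cell is
\[
\lambda(\gamma)=\sum_{m\ \mathrm{smooth},\ [m\gamma]\ne[\gamma]}\frac1m .
\]

\begin{lemma}\label{lem:leak}
If $y$ is large enough in terms of $\eta$, then $\E\,\lambda(\gamma)\le\eta$ for every positive rational $\gamma$.
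\end{lemma}

\begin{proof}
For smooth $m$ we have $\Pr\bigl[[m\gamma]\ne[\gamma]\bigr]\le\sum_pv_p(m)/L$. By Mertens' estimates,
\[
\E\,\lambda(\gamma)\le\frac1L\prod_{p\le y}\Bigl(1-\frac1p\Bigr)^{-1}\sum_{p\le y}\frac1{p-1}=O\Bigl(\frac{\ln\ln y}{\ln y}\Bigr).\qedhere
\]
\end{proof}

A group has boundedly many distinct cycle lengths, a setting also treated in \cite{AS}. Here their ratios are bounded as well, and standard rounding suffices.

\begin{lemma}\label{lem:group}
For a group $G$, offsets $\sigma$ with $X_G(\sigma)\le X_G^*+\eta\,s(G)$ can be computed in time polynomial in the input length, times a factor depending only on $\eta$.
\end{lemma}

\begin{proof}
Let $J=\lceil2/\eta\rceil$, and allow item $i$ only the offsets $\lceil jk_i/J\rceil$ for $j=1,\dots,J$. Any integer offset reaches an allowed one after a delay of at most $k_i/J$. So this restriction costs at most $\eta\,s(G)/2$.

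Let $\zeta=\eta/(4JQ)$, and call an item small if its size is at most $\zeta s(G)$. While two small items have the same cycle length, merge them. There are at most $Q$ cycle lengths in $G$, so at most $1/\zeta+Q$ items remain. Those formed from originally small items have size at most $2\zeta s(G)$.

Consider any assignment of the original items to allowed offsets. For each cycle length, fill the offsets in turn with the items formed from small ones, moving on once an offset holds at least its former load of small items. All of them get placed, and no load grows by more than $2\zeta s(G)$. The peak therefore grows by at most $2\zeta JQ\,s(G)=\eta\,s(G)/2$.

It remains to try the at most $J^{1/\zeta+Q}$ assignments of the merged items. If the cell of $G$ is $\{a\gamma_0:a\mid Q\}$, then $1/\gamma_0$ is a common period in which each item is delivered at most $Q$ times. Each peak is found by checking these delivery times.
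\end{proof}

\noindent\textbf{The grouping algorithm.}
\begin{enumerate}
\item Draw the numbers $b_p$ and form the groups.
\item Compute offsets $\sigma_i$ for the items of each group by Lemma \ref{lem:group}.
\item For each group $G$ draw an independent uniform $u_G\in\Z_k$. Output $\tau_i=\sigma_i+u_G\bmod k_i$ for $i\in G$.
\end{enumerate}

\subsection{Exposed groups}

Until Section \ref{sec:bound} the numbers $b_p$ are fixed. Let $T\in\{0,\dots,k-1\}$ be the first time at which the random schedule $\tau$ attains its peak, and put
\[
\phi_i=\E\,\psi\Bigl(\frac{T+1/2-\tau_i}{k_i}\Bigr).
\]
Then $\E\,X(\tau)=\sum_is_i\phi_i$. Call a group, and also its cell, \emph{exposed} if it contains an item with $\phi_i>\eta$. A group $G$ that is not exposed contributes at most $\eta\,s(G)$ to this sum. Every group contributes at most $X_G(\sigma)\le X_G^*+\eta\,s(G)$. Hence
\begin{equation}\label{eq:split}
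\E\,X(\tau)\le\eta S+\sum_{G\ \mathrm{exposed}}X_G^*.
\end{equation}

From each exposed group choose one \emph{representative} $i$ with $\phi_i>\eta$, and let $I$ be the set of representatives. The offsets $\tau_i$, $i\in I$, are independent and uniform. Draw fresh independent $\omega_i$ uniformly from $[0,1)$ and set $\theta_i=(\tau_i-\omega_i)/k_i\bmod 1$. Then $(\theta_i)_{i\in I}$ is uniform on $\T^I$. Given $\tau$, the value $\psi(T/k_i-\theta_i)$ is an affine function of $\omega_i$, so
\begin{equation}\label{eq:bias}
\E\,\psi(T/k_i-\theta_i)=\phi_i>\eta\qquad(i\in I).
\end{equation}

We first show that the rough harmonics of any one frequency put little weight on exposed cells.

\begin{lemma}\label{lem:sparse}
If $y$ is large enough in terms of $\eta$, then for every positive rational $\gamma$,
\[
\sum_{\rho>1\ \mathrm{rough},\ [\rho\gamma]\ \mathrm{exposed}}\frac1\rho\le\eta .
\]
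\end{lemma}

\begin{proof}
Let $\rho_1<\rho_2<\cdots$ be the integers in the sum, and let $[\gamma]=\{a\gamma_0:a\mid Q\}$. The cells $[\rho_j\gamma]$ are distinct, and their representatives have frequencies $\rho_ja_j\gamma_0$ with $a_j\mid Q$.

Fix an index $r$ and put $h=\lceil2\rho_rQ/\eta\rceil\le3\rho_rQ/\eta$. Round $\gamma_0T$ up to a multiple of $1/h$. This raises each of the phases $\rho_ja_j\gamma_0T$, $j\le r$, by at most $\eta/2$. The vector of rounded phases takes at most $h$ values in $\T^r$. By \eqref{eq:bias}, \eqref{eq:delay} and Lemma \ref{lem:hoeff},
\[
r\eta\le\frac{r\eta}2+\sqrt{\frac r2\ln h},\qquad\text{and so}\qquad\rho_r\ge\frac\eta{3Q}\exp(\eta^2r/2).
\]

Let $r_0=\lceil4\eta^{-2}\ln(3Qy/\eta)\rceil=O_\eta(y\ln^2y)$. For $r>r_0$ we get $\rho_r\ge y\exp(\eta^2r/4)$, so these indices contribute at most $4/(\eta^2y)$.

For large $y$, the rough integers in $(1,y\ln^4y]$ are exactly the primes in $(y,y\ln^4y]$. There are $\Theta(y\ln^3y)$ of them, which is more than $r_0$. So the indices $r\le r_0$ contribute at most
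\[
\sum_{y<p\le y\ln^4y}\frac1p=O\Bigl(\frac{\ln\ln y}{\ln y}\Bigr).
\]
Both contributions tend to $0$ as $y\to\infty$.
\end{proof}

\subsection{Fourier coefficients in exposed cells}

By a \emph{polynomial} we mean a real-valued finite sum $P(t)=\sum_\gamma\hat P(\gamma)e(\gamma t)$ over nonzero rationals $\gamma$. Put $\|P\|=\sum_\gamma|\hat P(\gamma)|$. Since $P$ has mean zero, its maximum over $\R$ is nonnegative.

\begin{lemma}\label{lem:drury}
Let $\gamma_1,\dots,\gamma_r$ be distinct positive rationals. Let $(T,\theta)$ be any random element of $\R\times\T^r$ such that $\theta$ is uniform and $|\E\,e(\gamma_jT-\theta_j)|\ge\delta>0$ for all $j$. Then every polynomial $P$ satisfies
\[
\sum_{j=1}^r|\hat P(\gamma_j)|\le\delta^{-2}\sqrt{\|P\|\max P}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ denote the left side. We may assume $\Sigma>0$. Let $U$ be independent of $(T,\theta)$ and uniform on a common period of all the frequencies involved. Replace $T$ by $T+U$ and each $\theta_j$ by $\theta_j+\gamma_jU$. The hypotheses are preserved, and now
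\[
\mu_\gamma(\xi):=\E\,e(\gamma T-\xi\cdot\theta)=0\quad\text{unless}\quad\sum_j\xi_j\gamma_j=\gamma,
\]
for all $\xi\in\Z^r$ and all frequencies $\gamma$ of $P$. Bessel's inequality gives $\sum_\xi|\mu_\gamma(\xi)|^2\le1$.

Choose $\alpha_j$ with $\hat P(\gamma_j)e(\alpha_j)=|\hat P(\gamma_j)|$. Put $\beta=2\delta^2\Sigma/\|P\|$, which is at most $1$ because $P$ is real. With an independent copy $(T',\theta')$ of $(T,\theta)$, let
\[
R=\prod_{j=1}^r\bigl(1+\beta\cos2\pi(\theta_j-\theta_j'-\alpha_j)\bigr).
\]
Then $R\ge0$ and $\E R=1$. Expanding the product gives
\[
\max P\ge\E\bigl[R\,P(T-T')\bigr]=\sum_\gamma\hat P(\gamma)\sum_{\xi\in\{0,\pm1\}^r}(\beta/2)^{\|\xi\|_1}e(\xi\cdot\alpha)\,|\mu_\gamma(\xi)|^2 .
\]
The terms with $\xi=0$ vanish. The terms with $\|\xi\|_1=1$ occur only for $\gamma=\pm\gamma_j$, and they sum to at least $\beta\delta^2\Sigma$. The other terms have total absolute value at most $\beta^2\|P\|/4$. Hence
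\[
\max P\ge\beta\delta^2\Sigma-\beta^2\|P\|/4=\delta^4\Sigma^2/\|P\|.\qedhere
\]
\end{proof}

The variable $T$ in this lemma is real, so it can be rescaled. This carries the bound from the representatives to their whole cells.

\begin{lemma}\label{lem:cells}
There is a constant $K$, depending only on $\eta$, such that every polynomial $P$ satisfies
\[
\sum_{\gamma:\ [\,|\gamma|\,]\ \mathrm{exposed}}|\hat P(\gamma)|\le K\sqrt{\|P\|\max P}.
\]
\end{lemma}

\begin{proof}
Take $N=\lceil16/\eta^2\rceil$ and $\delta=\eta/N$. For $i\in I$, \eqref{eq:bias} and Lemma \ref{lem:fejer} give $\E\,\psi_N(T/k_i-\theta_i+c)>\eta/2$. So there is an integer $m_i$ with $1\le m_i<N$ and
\[
|\E\,e(m_iT/k_i-m_i\theta_i)|\ge\delta .
\]
The cell of $1/k_i$ is $\{a/(a_ik_i):a\mid Q\}$ for some $a_i\mid Q$. Fix $m<N$ and divisors $a,a'$ of $Q$, and consider the representatives with $m_i=m$ and $a_i=a'$. Lemma \ref{lem:drury} applies to the distinct frequencies $a/(a'k_i)$, with time $ma'T/a$ and phases $m\theta_i$. Summing over the at most $NQ^2$ triples $(m,a,a')$, and over both signs of $\gamma$, gives the claim with $K=2NQ^2/\delta^2$.
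\end{proof}

\subsection{The excess of the exposed groups}

To account for the last term on the left of \eqref{eq:step}, introduce an auxiliary item $0$ with $s_0=-D$, $k_0=1$ and offset $0$. It belongs to no group. Note that $\sum_{i=0}^n|s_i|\le2S$.

\begin{lemma}\label{lem:key}
There is a constant $C$, depending only on $\eta$, such that
\[
\sum_{G\ \mathrm{exposed}}X_G^*\le7\eta S+\sum_{i=0}^n|s_i|\,\lambda(1/k_i)+CX^*.
\]
\end{lemma}

\begin{proof}
Choose $N$, depending only on $\eta$, so large that
\begin{equation}\label{eq:N}
K\sqrt{4c(1+\ln N)}\le\eta,\qquad\bigl|\E\,\psi^{[y]}(x+Z\pm c)-\psi^{[y]}(x)\bigr|\le\eta\quad\text{for all }x.
\end{equation}
The second condition can be met because $\psi^{[y]}$ is uniformly continuous. In this proof all expectations are over $Z$.

Let $\tau^*$ be an optimal schedule and $x_i(t)=(t-\tau_i^*)/k_i$, with $x_0(t)=t$. Put $Z_0=Z+c$ and $Z_i=Z-c$ for $i\ge1$. Consider the polynomial
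\[
P(t)=\sum_{i=0}^ns_i\,\E\,\psi(x_i(t)+Z_i).
\]
By Lemma \ref{lem:fejer} and \eqref{eq:step}, $\max P\le X^*+4cS$. Also $\|P\|\le(1+\ln N)S$.

For an exposed cell $B$ with group $G$, let $t_B\in\Z+\frac12$ be the time that Lemma \ref{lem:smooth} gives for $G$ and $\tau^*$. Let $P_B$ be the part of $P$ with frequencies in $\pm B$. We bound
\[
\Phi=\sum_{B\ \mathrm{exposed}}P_B(t_B)
\]
from both sides. By Lemma \ref{lem:cells}, \eqref{eq:N} and the inequality $\sqrt{uv}\le u+v/4$,
\begin{equation}\label{eq:upper}
\Phi\le\eta S+K\sqrt{(1+\ln N)SX^*}\le2\eta S+CX^*,\qquad C=\frac{K^2(1+\ln N)}{4\eta}.
\end{equation}

For the lower bound, write the index of each harmonic as $\rho m$, with $\rho$ rough and $m$ smooth. Define
\[
w_i(\rho,m,B)=\frac{\E\sin\bigl(2\pi\rho m(x_i(t_B)+Z_i)\bigr)}{\pi\rho m}
\]
if $B$ is exposed, and $w_i(\rho,m,B)=0$ otherwise. Then $\Phi$ is the first of the two sums
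\[
\Phi=\sum_{i=0}^ns_i\sum_{\rho,m}w_i\bigl(\rho,m,[\rho m/k_i]\bigr),\qquad
\Phi'=\sum_{i=0}^ns_i\sum_{\rho,m}w_i\bigl(\rho,m,[\rho/k_i]\bigr).
\]
If $[m/k_i]=[1/k_i]$, the corresponding terms agree for every $\rho$. For any other $m$, apply Lemma \ref{lem:sparse} with $\gamma=m/k_i$ and with $\gamma=1/k_i$. Each of the two sums over $\rho$ has absolute value at most $(1+\eta)/(\pi m)\le1/(2m)$. Therefore
\begin{equation}\label{eq:compare}
|\Phi-\Phi'|\le\sum_{i=0}^n|s_i|\,\lambda(1/k_i).
\end{equation}

In $\Phi'$ the cell does not depend on $m$, and summing over $m$ gives
\[
\Phi'=\sum_{i=0}^ns_i\sum_{\rho:\ [\rho/k_i]\ \mathrm{exposed}}\frac1\rho\,\E\,\psi^{[y]}\Bigl(\rho\bigl(x_i(t_{[\rho/k_i]})+Z_i\bigr)\Bigr).
\]
Since $|\psi^{[y]}|\le1$, Lemma \ref{lem:sparse} bounds the terms with $\rho>1$ by $2\eta S$ in total absolute value. By \eqref{eq:N}, the terms with $\rho=1$ sum to within $2\eta S$ of
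\[
\sum_{B\ \mathrm{exposed}}\ \sum_{i\ge0:\ 1/k_i\in B}s_i\,\psi^{[y]}(x_i(t_B)).
\]
Item $0$ contributes nothing here, because $t_B\in\Z+\frac12$. By the choice of $t_B$, the other items contribute at least $\sum_{G\ \mathrm{exposed}}X_G^*-\eta S$. Hence
\[
\Phi'\ge\sum_{G\ \mathrm{exposed}}X_G^*-5\eta S .
\]
Together with \eqref{eq:upper} and \eqref{eq:compare}, this proves the lemma.
\end{proof}

\subsection{The approximation bounds}\label{sec:bound}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are constants $C_\eps,\delta(\eps)>0$ with the following properties.
\begin{enumerate}
\item[(a)] With $\eta=\eps/20$, on every instance the grouping algorithm satisfies
\[
\E\,V(\tau)-A\le\eps A+C_\eps(V^*-A).
\]
\item[(b)] With $\eta=\eps^2/40$, on every instance with $V^*\le(1+\delta(\eps))A$ it returns, with probability at least $1-\eps$, a schedule with $V(\tau)\le(1+\eps)A\le(1+\eps)V^*$.
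\end{enumerate}
In both cases the running time is a fixed polynomial in the input length, times a factor depending only on $\eps$.
\end{theorem}

\begin{proof}
Combine \eqref{eq:split} with Lemma \ref{lem:key}, and average over the $b_p$ using Lemma \ref{lem:leak}. This gives $\E\,X(\tau)\le10\eta S+CX^*$. Part (a) follows since $S\le2A$.

For (b), apply (a) with $\eps^2/2$ and put $\delta(\eps)=\eps^2/(2C_{\eps^2/2})$. The nonnegative variable $V(\tau)-A$ then has mean at most $\eps^2A$, and Markov's inequality applies. The running time follows from Lemma \ref{lem:group}.
\end{proof}

Random offsets can approach ratio $3/2$ only on nearly level instances, and these are the instances that the grouping algorithm handles well. A mixture of the two does not need to know which case it faces.

\begin{theorem}\label{thm:ratio}
There are a constant $\delta_0>0$ and a randomized polynomial time algorithm that returns, on every instance of the RSP, a schedule with $\E\,V(\tau)\le(3/2-\delta_0)V^*$.
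\end{theorem}

\begin{proof}
Let $C=C_{1/4}$. By Theorem \ref{thm:main}(a), the grouping algorithm has expected peak at most $\frac54V^*+CX^*$. By Lemma \ref{lem:half}, a uniformly random schedule has expected peak at most $A+\frac12V^*=\frac32V^*-X^*$. Use the first with probability $1/(C+1)$ and the second otherwise. The terms in $X^*$ cancel, and the claim holds with $\delta_0=1/(4C+4)$.
\end{proof}

\section{The hardness of estimating the storage capacity}\label{sec:hard}

Fix an integer $a\ge1$. For a dimension $d$, let $q$ be the least prime above $d^a$. Let $\chi$ be the centered normal distribution of variance $d$, rounded to the nearest integer. Take independent uniform $M\in\Z_q^{2d\times d}$, $\mathbf x\in\Z_q^d$ and $\mathbf b\in\Z_q^{2d}$, and an independent $\mathbf e\sim\chi^{2d}$.

\medskip
\noindent\textbf{The LWE assumption.} \emph{For every fixed $a$, no randomized polynomial time algorithm distinguishes $(M,M\mathbf x+\mathbf e)$ from $(M,\mathbf b)$ with advantage $1/\mathrm{poly}(d)$ for all large $d$.}
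\medskip

By Regev's theorem \cite{Regev}, a failure of this assumption would give a polynomial time quantum algorithm that approximates the length of the shortest nonzero vector of every lattice within a polynomial factor.

\subsection{Two kinds of instances}

Given positive integers $f_1,\dots,f_n$, let $\Lambda=n\prod_if_i$. Let $\mathcal I(f)$ be the instance with $s_i=1$ and $k_i=\Lambda/f_i$. Here $S=n$ and $k_i\ge n$. For $\theta\in\T^n$ put
\[
Y(\theta)=\sup_{x\in\R}\sum_{i=1}^n\psi(f_ix-\theta_i).
\]
Substituting $t=\Lambda x$ shows that $V(\tau)=n/2+Y((\tau_i/k_i)_i)$. Rounding real offsets $k_i\theta_i$ up to integers costs at most $\sum_i1/k_i\le1$, by \eqref{eq:delay}. Therefore
\begin{equation}\label{eq:cont}
n/2+\inf_\theta Y(\theta)\le V^*\le n/2+\inf_\theta Y(\theta)+1 .
\end{equation}

\begin{lemma}\label{lem:generic}
Let $N\ge4$. If no nonzero $m\in\Z^n$ with $\|m\|_\infty\le2N$ satisfies $\sum_im_if_i=0$, then $\mathcal I(f)$ has $V^*\ge(1-6/\sqrt N)\,n$.
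\end{lemma}

\begin{proof}
Fix $\theta$ and consider the nonnegative function $\prod_iF_N(f_ix-\theta_i-3c)$ on $[0,1]$. Expand the product and use the hypothesis. This shows that the function is a probability density. It also shows that, for $x$ drawn from it, the variable $f_ix-\theta_i-3c$ has the same Fourier coefficients as $Z$ at all orders of absolute value less than $N$. By Lemma \ref{lem:fejer},
\[
\E\,\psi(f_ix-\theta_i)\ge\E\,\psi_N(f_ix-\theta_i-c)-2c=\E\,\psi_N(Z+2c)-2c\ge\E\,\psi(Z+c)-4c\ge\tfrac12-6c .
\]
So $Y(\theta)\ge(\frac12-6c)n$, and \eqref{eq:cont} gives the claim.
\end{proof}

\begin{lemma}\label{lem:lossy}
Suppose that $f_i=\mathbf v_i\cdot\mathbf w$ for all $i$, where $\mathbf w,\mathbf v_i\in\Z^\ell$ and $\|\mathbf v_i\|_1\le R$ for an integer $R$. Then $\mathcal I(f)$ has
\[
V^*\le n/2+\sqrt{(n\ell/2)\ln(Rn)}+3 .
\]
\end{lemma}

\begin{proof}
Given $x$, round each coordinate of $x\mathbf w$ to a multiple of $1/(Rn)$, obtaining $\mathbf z$. Then $|f_ix-\mathbf v_i\cdot\mathbf z|\le1/n$, so \eqref{eq:delay} gives
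\[
\psi(f_ix-\theta_i)\le\psi(\mathbf v_i\cdot\mathbf z+1/n-\theta_i)+2/n .
\]
The vector $(\mathbf v_i\cdot\mathbf z+1/n)_i$ takes at most $(Rn)^\ell$ values in $\T^n$. Apply Lemma \ref{lem:hoeff} with a uniform $\theta$, and then \eqref{eq:cont}.
\end{proof}

\subsection{The threshold 2}

\begin{theorem}\label{thm:hard}
Under the LWE assumption, for every fixed $\eps\in(0,\frac14)$, no randomized polynomial time algorithm distinguishes, with success probability at least $2/3$, instances with $V^*\le(\frac12+\eps)S$ from instances with $V^*\ge(1-\eps)S$. This holds even for unit sizes and cycle lengths within a factor $1+1/n$ of one another. Consequently, $V^*$ cannot be estimated in polynomial time within any fixed factor below $2$.
\end{theorem}

\begin{proof}
Suppose such an algorithm exists. Choose $N$ with $6/\sqrt N\le\eps$, put $\kappa=\lceil7/\eps^2\rceil$, and fix an integer $a>\kappa\ln(4N+1)+1$. Let $n=\lceil\kappa d\ln d\rceil$.

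Given $M\in\Z_q^{2d\times d}$ and $\mathbf b_1,\dots,\mathbf b_n\in\Z_q^{2d}$, compute a matrix $H\in\{0,\dots,q-1\}^{d\times2d}$ of rank $d$ over $\Z_q$ with $HM\equiv0\pmod q$. It exists because the left kernel of $M$ has dimension at least $d$. Put
\[
\mathbf h_i=H\mathbf b_i\bmod q\in\{0,\dots,q-1\}^d,\qquad\mathbf g=(1,q,\dots,q^{d-1}),\qquad f_i=nq^d+\mathbf g\cdot\mathbf h_i .
\]
The instance $\mathcal I(f)$ is computed in time polynomial in $d$, and its cycle lengths are within a factor $1+1/n$ of one another.

Suppose first that the $\mathbf b_i$ are independent and uniform. Then the $f_i$ are independent and uniform on $q^d$ consecutive integers. A fixed nonzero $m$ satisfies $\sum_im_if_i=0$ with probability at most $q^{-d}$. By the choice of $a$, $(4N+1)^nq^{-d}=o(1)$. So Lemma \ref{lem:generic} gives $V^*\ge(1-\eps)n$ with probability $1-o(1)$.

Suppose instead that $\mathbf b_i=M\mathbf x_i+\mathbf e_i$, with independent uniform $\mathbf x_i$ and independent $\mathbf e_i\sim\chi^{2d}$. With probability $1-o(1)$, every $\|\mathbf e_i\|_\infty$ is at most $d$. Over the integers we then have $\mathbf h_i=H\mathbf e_i-q\mathbf z_i$, where $\mathbf z_i\in\Z^d$ and $\|\mathbf z_i\|_\infty\le2d^2+1$. Thus
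\[
f_i=(1,\mathbf e_i,\mathbf z_i)\cdot(nq^d,\,H^{\top}\mathbf g,\,-q\mathbf g).
\]
Lemma \ref{lem:lossy} applies with $\ell=3d+1$ and $R=6d^3$. Since $\ell\ln(Rn)=(12+o(1))\,d\ln d$, for large $d$ we obtain
\[
V^*\le\bigl(\tfrac12+\sqrt{6/\kappa}+o(1)\bigr)n\le\bigl(\tfrac12+\eps\bigr)n .
\]

The algorithm therefore distinguishes the two distributions with advantage at least $\frac13-o(1)$. Given a single LWE challenge $(M,\mathbf b)$, place $\mathbf b$ at a uniformly random position $j\in\{1,\dots,n\}$. Fill the earlier positions with fresh vectors $M\mathbf x_i+\mathbf e_i$ and the later ones with uniform vectors. The differences in acceptance probability telescope over $j$, so the advantage is at least $(\frac13-o(1))/n$. This contradicts the assumption.

Finally, an estimate within a factor less than $(1-\eps)/(\frac12+\eps)$ distinguishes the two cases, and this ratio tends to $2$ as $\eps\to0$.
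\end{proof}

\subsection{The role of the assumption}

We show that an ordinary NP-hardness proof of Theorem \ref{thm:hard} is unlikely to exist. In the Entropy Approximation problem one is given a sampling circuit and an integer $h$. The task is to decide whether the output has entropy at least $h+1$ or at most $h-1$ bits. This problem has statistical zero-knowledge proofs \cite{GSV}, and so lies in $\mathrm{AM}\cap\mathrm{coAM}$ \cite{Fortnow,AH}. If a promise problem in $\mathrm{coAM}$ is NP-hard under many-one reductions, then the polynomial hierarchy collapses \cite{BHZ}. A related upper bound for lattices appears in \cite{CDLP}.

\begin{proposition}
Distinguishing $V^*\le0.6S$ from $V^*\ge0.999S$ reduces to Entropy Approximation. Hence, for $\eps\le0.001$, the problem of Theorem \ref{thm:hard} is not NP-hard under many-one reductions unless the polynomial hierarchy collapses.
\end{proposition}

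\begin{proof}
Scale the sizes so that $S=1$, sort them so that $s_1\ge\dots\ge s_n$, and put $s_{n+1}=0$. Draw $t$ uniformly from $\Z_k$. Independently draw each $\nu_i\in\{0,\dots,k_i-1\}$ with probability proportional to $\exp(-20\nu_i/k_i)$. Let $\tau_i=t-\nu_i\bmod k_i$.

Let $p_j$ be the density of $(\tau_1,\dots,\tau_j)$ relative to the uniform distribution, viewed as a function of a schedule. Then $\Delta_j=\E\ln p_j(\tau)$ equals $\ln(k_1\cdots k_j)$ minus the entropy of $(\tau_1,\dots,\tau_j)$ in nats. With $\Delta_0=0$, put
\[
\Delta=\sum_j(s_j-s_{j+1})\Delta_j=\sum_js_j(\Delta_j-\Delta_{j-1}).
\]

Suppose $V^*\ge0.999$. For any two schedules $\sigma,\tau$ we have $W(\sigma-\tau)\le0.001$, where $W$ is the saving from Lemma \ref{lem:half}. So $\sigma$ is a time shift of $\tau-u$ for some integer vector $u\ge0$ with $\sum_is_iu_i/k_i\le0.001$. The value $p_j(\tau)$ is a constant multiple of
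\[
\sum_{t\in\Z_k}\exp\Bigl(-20\sum_{i\le j}\{(t-\tau_i)/k_i\}\Bigr),
\]
which is invariant under time shifts. Subadditivity of the fractional part gives
\[
\ln p_j(\tau)\le\ln p_j(\sigma)+20\sum_{i\le j}u_i/k_i .
\]
Multiply by $s_j-s_{j+1}$, sum over $j$, and average over the random $\tau$ and a uniform $\sigma$. Since $\E\ln p_j(\sigma)\le0$ by Jensen's inequality, we get $\Delta\le0.02$.

Suppose $V^*\le0.6$. Couple $\tau$ with a uniform schedule $\sigma$ one coordinate at a time, using a maximal coupling of the conditional laws at each step. Pinsker's and Jensen's inequalities give $\Pr[\sigma_j\ne\tau_j]\le\sqrt{(\Delta_j-\Delta_{j-1})/2}$. Also $\E\,W(\tau)\le\sum_is_i\E\nu_i/k_i\le1/20$. By Lemma \ref{lem:half} and the Cauchy--Schwarz inequality,
\[
0.2\le\E\,W(\sigma)\le\E\,W(\tau)+\sum_js_j\Pr[\sigma_j\ne\tau_j]\le0.05+\sqrt{\Delta/2}.
\]
Thus $\Delta\ge0.045$.

Now concatenate $\lfloor R(s_j-s_{j+1})\rfloor$ independent copies of $(\tau_1,\dots,\tau_j)$ for each $j$. The entropy of the result is a known quantity minus $R\Delta$, up to an error of $n\ln(k_1\cdots k_n)$. A polynomially large $R$ therefore separates the two cases by any desired constant. A circuit of polynomial size samples this distribution up to an exponentially small variation distance, which can be chosen to change the entropy by less than one bit.
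\end{proof}

\section{Concluding Remarks}\label{sec:end}

Under the LWE assumption, scheduling the deliveries and sizing the warehouse are problems of different difficulty when the cycle lengths are arbitrary. A schedule can be found with expected ratio below $3/2$, and with ratio near $1$ when the optimum is nearly level. Yet no efficient estimate of the required capacity beats the total lot size by a constant factor in the worst case.

These results do not determine the best ratio for finding a schedule on general instances. Theorem \ref{thm:ratio} holds in expectation only, and we cannot strengthen it by keeping the best of several runs, because we have no efficient way to compare their peaks. It would be interesting to find the true growth of $C_\eps$, and to decide whether a deterministic algorithm can match Theorem \ref{thm:main}. Finally, Theorem \ref{thm:hard} does not apply when the individual cycle lengths are polynomially bounded.

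\end{document}
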